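# Sharp Rank Dependence in Learning State and Action Representations via Tensor Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ni, Duan, Dahleh, Wang and Zhang learn state and action representations of a Markov decision process (MDP) from a transition tensor of Tucker rank $(r,l,m)$. Their mean squared error bound carries the factor $rlm/\max\{r,l,m\}$, whereas counting parameters suggests $\max\{r,l,m\}$. We show that the correct factor is the geometric mean of the two. With $d$ features and $n$ transitions, every estimator has worst-case error of order at least $(\sqrt{rlm}\,d+rlm)/n$. The hard instances are built from matrix multiplication tensors. Weighted least squares attains this rate up to logarithms when $d\ge rlm$, and up to constants for all ranks when the singular values are bounded below. For equal ranks and large $d$, the minimax rate is therefore $r^{3/2}d/n$, although the model has only $O(rd)$ parameters.

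## 1. Introduction

Low-rank structure makes reinforcement learning feasible in large state and action spaces. When states and actions can be compressed separately, the structure is that of a tensor with small Tucker rank. The ranks are the dimensions of the learned representations, so the way the error grows with them determines how rich a representation a data set can support.

Ni et al. (2023) estimate such a tensor from one trajectory and use it to discretize the MDP. Their clustering guarantees (their Section 4.3) rest on a mean squared error bound which, at constant confidence, has order

$$
\frac{rlm}{\max\{r,l,m\}}\cdot\frac{\lambda\,(\kappa+\bar\mu\|\Sigma^{-1}\|^2)\,d\;t_{mix}\log^2 n}{n}. \tag{1}
$$

Here $\kappa$ bounds the importance weights, $\lambda$ bounds the noise along rank-one directions, and the other symbols are defined in Section 1.3. Their Remark 1 attributes the rank factor to the degrees of freedom of a Tucker tensor. For equal ranks, however, (1) scales as $r^2d$, and there are only about $rd+r^3$ degrees of freedom. One would expect a better estimator to reach the smaller quantity.

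We show that no estimator does. Each transition contributes a rank-one noise tensor with dependent factors, and such noise can be small in every rank-one direction while being large in many directions of small Tucker rank.

### 1.1 Our Approach

The covariance of a random rank-one tensor is separable, meaning that it is a mixture of Kronecker products. We use separability to limit how much noise can fall in low-rank directions. We then build an MDP that reaches this limit by relaying part of the action to the next state.

Write $R=rlm$. Our **contributions** are:

- A minimax lower bound of order $\kappa\lambda(\sqrt R\,d+R)/n$ on MDPs with orthonormal features and mixing time at most two (Theorem 3).
- A second construction showing that the parameter count fails polynomially even when the whole transition density has low Tucker rank (Theorem 4).
- Matching upper bounds (Theorems 5 and 6). They lower the rank factor in (1) to $\sqrt R$ and remove $\bar\mu$ and $t_{mix}$ from the rate. Both bounds transfer to discrete abstraction (Corollary 7).
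- A concentration inequality for tensors with separable covariance, uniform over test tensors of bounded Tucker rank (Theorem 2).

### 1.2 Related Literature

Under independent noise of equal variance, the optimal squared error for Tucker estimation is proportional to the degrees of freedom (Zhang and Xia, 2018; Han et al., 2022). Han et al. (2022) and Luo and Zhang (2023) bound the error under arbitrary noise by its largest inner product with a unit low-rank tensor. Theorem 2 controls that quantity for separable covariances. For multinomial tensors, Tang et al. (2026) obtain an optimal squared Frobenius error that is linear in the rank. Optimal rates for finite low-rank chains and block MDPs are studied by Zhang and Wang (2020) and Jedra et al. (2023). For the model considered here, (1) is the best earlier bound we know, and we know of no lower bound exceeding the parameter count.

Spectral norms of correlated random tensors are studied by Latała (2006), Zhivotovskiy (2024), Bandeira et al. (2024), Aden-Ali (2025) and Oliveira et al. (2026). Converting a spectral norm bound to a squared Frobenius bound costs the rank factor in (1), and this conversion is tight in general (see Li et al., 2018).

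The proof of Theorem 2 borrows three ideas. Gaussian smoothing of multilinear forms comes from the works just cited, in particular Aden-Ali (2025). Covering numbers were derived from unbiased random descriptions by Daniely and Granot (2019). The pinching inequality comes from quantum information theory (Hayashi, 2002).

### 1.3 Markov Decision Process

Consider an MDP with transition kernel $p$ and known features $\phi(s)\in\mathbb R^{d_S}$ and $\psi(a)\in\mathbb R^{d_A}$, whose squared norms are at most $K$. Put $d=d_S+d_A$. The coordinates of $\psi$ are orthonormal under a known probability measure $\eta$ on actions. For a tensor $Q$, write $Q(x,y)=Q\times_1x^\top\times_2y^\top$ and $Q(x,y,z)=\langle Q(x,y),z\rangle$. We use the model of Ni et al. (2023, Assumptions 1–2 and Lemma 1), with a stationary start.

**Assumption 1.** There is a tensor $P$ of Tucker rank at most $(r,l,m)$ with $\mathbb E[\phi(s')\mid s,a]=P(\phi(s),\psi(a))$ for all $s,a$.

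**Assumption 2.** The data $(s_1,a_1,\dots,s_n,a_n,s_{n+1})$ follow a known policy $\pi$, started from its stationary law $\xi$. The weight $w(s,a)=\eta(a)/\pi(a\mid s)$ is at most $\kappa$. From every state, the chain is within total variation $1/4$ of $\xi$ after $t_{mix}$ steps.

Let $\Sigma=\mathbb E_\xi\,\phi\phi^\top$ be invertible, and let $\bar\mu=\|\mathbb E_\xi\|\phi\|^2\phi\phi^\top\|$. Let $\bar\lambda$ satisfy

$$
\mathbb E\big[\langle v_1,\phi(s)\rangle^2\langle v_2,\psi(a)\rangle^2\langle v_3,\phi(s')\rangle^2\big]\le\bar\lambda \tag{2}
$$

for all unit vectors $v_1,v_2,v_3$, where $(s,a)\sim\xi\times\eta$ and $s'\sim p(\cdot\mid s,a)$. Put $\lambda=\bar\lambda\|\Sigma^{-1}\|$. The loss bounded in (1) is

$$
\mathcal E(\hat P)=\mathbb E_{\xi\times\eta}\|(\hat P-P)(\phi(s),\psi(a))\|^2=\|(\hat P-P)\times_1\Sigma^{1/2}\|_F^2 .
$$

The letters $c,C$ denote positive absolute constants.

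### 1.4 Tensor Notation

The Tucker rank of $Q$ lists the ranks of its three unfoldings $\mathcal M_k(Q)$. Each of these ranks is at most the product of the other two. We assume this of every rank triple, so that $\max\{r,l,m\}\le\sqrt R$.

We identify a tensor with its vectorization. For $\Gamma\succeq0$, write $\|Q\|_\Gamma^2=Q^\top\Gamma Q$.

## 2. A Tensor View of the Sampling Noise

An operator on $\mathbb C^{d_1}\otimes\mathbb C^{d_2}\otimes\mathbb C^{d_3}$ is *separable* if it is a sum of products $A_1\otimes A_2\otimes A_3$ with $A_k\succeq0$. Define

$$
\mathcal G=\{\Gamma\text{ separable}:\ \operatorname{tr}(\Gamma S)\le\operatorname{tr}S\ \text{ for every separable }S\}.
$$

This set is closed, convex, and invariant under conjugation by Kronecker products of unitaries. It contains the identity.

Let $X=x\otimes y\otimes z$ be a real random rank-one tensor with $\mathbb E\langle X,v_1\otimes v_2\otimes v_3\rangle^2\le1$ for all real unit vectors. Then $\mathbb EXX^\top\in\mathcal G$. Complex test operators add nothing here, because $x^\top Ax=x^\top(\operatorname{Re}A)x$ for Hermitian $A$. Thus $\mathcal G$ contains the normalized noise covariances allowed by (2).

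Testing $\Gamma$ against itself gives two useful inequalities.

**Lemma 1 (Separable covariances).** *Let $\Gamma\in\mathcal G$.*

*(a) If $A=A_1\otimes A_2\otimes A_3$ with $A_k\succeq0$, then $\operatorname{tr}(A\Gamma A\Gamma)\le\operatorname{tr}A^2$.*

*(b) Let $\Pi_2,\Pi_3$ be orthogonal projections of ranks at most $r_2,r_3$. If $0\preceq M\preceq\Pi_2\otimes\Pi_3$ and $\operatorname{rank}M\le r_1$, then*

$$
\operatorname{tr}\big(\Gamma(I_{d_1}\otimes M)\big)\le d_1\sqrt{r_1r_2r_3}.
$$

*The same holds with the modes permuted.*

Part (b) bounds the total noise in the directions obtained by varying one factor of a fixed Tucker decomposition. The next theorem shows that little is lost when all factors and the core vary together.

**Theorem 2 (Concentration over low-rank tensors).** *Let $\Gamma\in\mathcal G$ be real. Let $\mathcal T$ be the set of real tensors with $\|Q\|_F\le1$ and Tucker rank at most $(r_1,r_2,r_3)$. Put $R=r_1r_2r_3$ and $\bar d=d_1+d_2+d_3+R$. Every set $\mathcal P\subset\mathcal T$ that is $\varepsilon$-separated in $\|\cdot\|_\Gamma$ satisfies*

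$$
\log|\mathcal P|\le C\varepsilon^{-2}\sqrt R\,\bar d\log\bar d .
$$

*Consequently, suppose a random tensor $N$ satisfies $\mathbb P(|\langle N,Q\rangle|>t\|Q\|_\Gamma)\le2e^{-t^2/2}$ for all tensors $Q$ and all $t>0$. Then with probability at least $1-\delta$,*

$$
\sup_{Q\in\mathcal T}\langle N,Q\rangle^2\le C\sqrt R\,\big(\bar d\log^3\bar d+\log(1/\delta)\big).
$$

**Example 1 (The factor $\sqrt R$ is attained).** For $\Theta\in\mathbb R^{q_1\times q_2\times q_3}$, define $\Theta^{[q_0]}\in\mathbb R^{q_1\times q_0q_2\times q_0q_3}$ by

$$
\Theta^{[q_0]}_{i,(h,j),(h',k)}=\Theta_{ijk}\,\mathbf 1_{h=h'} .
$$

Its Tucker rank is at most $(\min\{q_1,q_2q_3\},\,q_0q_2,\,q_0q_3)$, and

$$
\Theta^{[q_0]}(u,x\otimes y)=x\otimes\Theta(u,y),\qquad \|\Theta^{[q_0]}\|_F^2=q_0\|\Theta\|_F^2. \tag{3}
$$

When $\mathcal M_1(\Theta)$ is the identity, this is the matrix multiplication tensor.

Let $N=Z^{[q_0]}$, where $Z$ has independent standard Gaussian entries. Let $X=u\otimes(x\otimes y)\otimes(x\otimes b)$ for independent uniform sign vectors $u,x,y,b$. Since $\mathbb E\langle v,x\rangle^2\langle v',x\rangle^2\le3\|v\|^2\|v'\|^2$, the operator $\Gamma=\frac13\mathbb EXX^\top$ lies in $\mathcal G$. Jensen's inequality in $x$ gives $\operatorname{Cov}(N)\preceq3\Gamma$.

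For the ranks $(q_2q_3,q_0q_2,q_0q_3)$, the supremum in Theorem 2 equals $\|N\|_F^2$. Its mean is $q_0q_1q_2q_3=\sqrt R\,d_1$.

## 3. Lower Bounds for Estimating the Transition Tensor

### 3.1 The Relay MDP

We now realize Example 1 in an MDP. Fix $\nu\ge1$ and a tensor $\Theta\in\mathbb R^{q_1\times q_2\times q_3}$ with $\sum|\Theta_{ijk}|\le1/2$. Let $x,u,y,b$ denote sign vectors of lengths $q_0,q_1,q_2,q_3$.

**States and actions.** A state is a pair $(s_{in},o)$ of an input and an output. The output is either a pair $(x,b)$ or a blank symbol $\star$. An action is *idle*, *off* or *active*. There are two versions:

- In the *state version*, $s_{in}=u$ and an active action is a pair $(x,y)$.
- In the *action version*, $s_{in}=(x,y)$ and an active action is a vector $u$.

In both versions, a state and an active action together determine $(u,x,y)$.

**Features.** Put $F(u)=u$ and $F(x,y)=x\otimes y$. Put $\chi(x,b)=\sqrt\nu\,x\otimes b$ and $\chi(\star)=0$. Define

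$$
\phi(s)=(F(s_{in}),\chi(o)),\qquad \psi(a)=\sqrt{2\nu}\,F(a)\ \text{ for active }a,
$$

and let $\psi$ vanish on the other two actions.

**Measures.** Under $\xi$, the input is uniform. Independently, the output is a uniform pair with probability $1/\nu$ and is blank otherwise. Under $\eta$, the action is idle with probability $1/2$, uniformly active with probability $1/(2\nu)$, and off otherwise. The behavior policy is $\pi=\kappa^{-1}\eta+(1-\kappa^{-1})\delta_{\rm idle}$ at every state.

**Transitions.** With probability $1/2$, and always after the idle action, the next state is reset to a draw from $\xi$. Otherwise the next input is drawn uniformly and independently. The next output is then $\star$ after the off action, and $(x,b)$ after an active action. The vector $b$ comes from one of two channels, chosen by a fair coin:

- The *fixed channel* sets $b_k=u_1y_k$ for $k\le\min\{q_2,q_3\}$ and draws the other coordinates uniformly.
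- The *unknown channel* draws $b$ with probability $2^{-q_3}(1+\Theta(u,y,b))$.

Relaying $x$ repeats each entry of $\Theta$ in $P$ a total of $q_0$ times. All copies are observed through the same noisy $b$. The loss is therefore multiplied by $q_0$, while the information in a transition and the bound (2) do not grow.

### 3.2 Theoretical Guarantee

**Theorem 3 (Minimax lower bound).** *Let $d_S\ge2\max\{r,m\}$, $d_A\ge l$, $\kappa\ge1$, $\lambda\ge5^6$ and $n\ge\kappa\lambda(\sqrt R\,d+R)^2$. There is a finite family of relay MDPs with common features of dimensions at most $d_S,d_A$ and common $\xi,\eta,\pi$. Every member satisfies Assumptions 1–2 with $\Sigma=I$, $\bar\lambda=\lambda$ and $K=\lambda d$, and has mixing time at most $2$ under every policy. For every estimator $\hat P$, some member satisfies*

$$
\mathbb P\left(\mathcal E(\hat P)\ge c\,\kappa\lambda\,\frac{\sqrt R\,d+R}{n}\right)\ge\frac14 .
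$$

*Moreover, there is $\gamma>0$ independent of $n$ such that, for all large $n$, every nonzero singular value of every unfolding of every $P$ in the family is at least $\gamma$.*

**Remark 1.** The clustering bound of Ni et al. also depends on $\sigma=\sup_{\|v\|\le1}\sigma_m(P\times_1v^\top)$. The lower bound does not rely on $\sigma$ being small. For $r=l=m=q^2$, take the state version with $q_0=q_2=q_3=q$ and $q_1=\lceil d_S/2\rceil$. The proof gives an error of order $\kappa\lambda r^{3/2}d_S/n$, and formula (8) with $v=e_1$ gives $\sigma\ge1/12$.

### 3.3 Low-Rank Transition Densities

Assumption 1 constrains the transition operator only on the span of $\phi$, and the full kernel of a relay MDP has large rank. The next result shows that the failure of parameter counting does not depend on this.

**Theorem 4 (Lower bound for low-rank densities).** *For infinitely many $r$, all $d_S\ge2r$ and all sufficiently large $n$, there is a finite family of MDPs with $d_A=r$, $\Sigma=I$, $\kappa=1$, $\bar\lambda=2$ and $t_{mix}\le2$, whose transition densities satisfy*

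$$
p(s'\mid s,a)/\xi(s')=P(\phi(s),\psi(a),\phi(s'))
$$

*with $P$ of Tucker rank at most $(r,r,r)$. For every estimator, some member has $\mathcal E(\hat P)\ge c\,r^{31/30}d_S/n$ with probability at least $1/4$.*

In this family, $\mathcal E$ is the squared $L^2$ error of the transition density.

## 4. Attaining the Optimal Rate

### 4.1 Low-Rank Weighted Least Squares

Let $w_i=w(s_i,a_i)$ and consider

$$
\hat P\in\operatorname*{argmin}_{Q}\ \sum_{i=1}^nw_i\,\|\phi(s_{i+1})-Q(\phi(s_i),\psi(a_i))\|^2 \tag{4}
$$

over tensors of Tucker rank at most $(r,l,m)$. We use the sample size condition

$$
n\ge C\,t_{mix}\,\kappa K^2\big(\|\Sigma^{-1}\|+K/\bar\lambda\big)\log^2(nd/\delta). \tag{5}
$$

**Theorem 5 (Upper bound without a singular value condition).** *Under Assumptions 1–2 and (5), with probability at least $1-\delta$,*

$$
\mathcal E(\hat P)\le C\,\frac{\kappa\lambda\sqrt R}{n}\Big((d+R)\log^3(d+R)+\log\frac1\delta\Big).
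$$

When $d\ge R$, this matches Theorem 3 up to the factor $\log^3d$. In that range, condition (5) with $K=\lambda d$ and $\Sigma=I$ implies the sample size condition of Theorem 3, so both bounds apply at the same $n$.

For the second bound, let $\mathcal Q_\gamma$ be the set of tensors of Tucker rank at most $(r,l,m)$ whose unfoldings have no singular value in $(0,\gamma)$.

**Theorem 6 (Sharp upper bound for all ranks).** *Let Assumptions 1–2 hold with $P\in\mathcal Q_\gamma$, and minimize (4) over $\mathcal Q_\gamma$. Suppose that (5) holds with $\delta=0.01$ and that $n\ge C\kappa\lambda\|\Sigma^{-1}\|d^3/\gamma^2$. Then with probability at least $0.9$,*

$$
\mathcal E(\hat P)\le C\,\kappa\lambda\,\frac{\sqrt R\,d+R}{n}.
$$

By the last statement of Theorem 3, this rate is optimal up to an absolute constant for all small enough $\gamma$ and large $n$.

### 4.2 Discrete MDP Abstraction

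An abstraction partitions the states into $n_s$ blocks and the actions into $n_a$ blocks, and assigns a mean embedding to each pair of blocks. We regard it as a blockwise constant function $z(s,a)\in\mathbb R^{d_S}$. The objective of Ni et al. (2023, Section 4.1 and Appendix C) is

$$
L(z)=\mathbb E_{\xi\times\eta}\|P(\phi(s),\psi(a))-z(s,a)\|^2 ,
$$

with optimal value $L^*$. Their empirical clustering problem minimizes this objective with $\hat P$ in place of $P$.

**Corollary 7 (Mean squared clustering error).** *A solution $\hat z$ of the empirical clustering problem satisfies $L(\hat z)\le2L^*+8\mathcal E(\hat P)$, so Theorems 5 and 6 apply to it. Conversely, take the family of Theorem 3 with $n_s,n_a$ equal to the numbers of states and actions. Then $L^*=0$, and every procedure has $L(\hat z)\ge c\kappa\lambda(\sqrt R\,d+R)/n$ with probability at least $1/4$ on some member.*

The clustering guarantee of Ni et al. is uniform in $n_s$ and $n_a$. Corollary 7 shows that $\sqrt{rlm}$ is the best rank factor possible in a guarantee of that form.

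**Remark 2.** Three questions remain open.

- For $d<R$, we have a matching upper bound only under the singular value condition.
- For the smaller class of Theorem 4, we know only that the exponent of $r$ lies between $31/30$ and $3/2$.
- Like the estimator of Ni et al., (4) is a nonconvex problem, and we do not give an efficient algorithm for it.

## References

- I. Aden-Ali. On the injective norm of sums of random tensors and the moments of Gaussian chaoses. arXiv:2503.10580, 2025.
- A. Bandeira, S. Gopi, H. Jiang, K. Lucca and T. Rothvoss. A geometric perspective on the injective norm of sums of random tensors. arXiv:2411.10633, 2024.
- B. Bercu and A. Touati. Exponential inequalities for self-normalized martingales with applications. *Ann. Appl. Probab.*, 2008.
- A. Daniely and E. Granot. Generalization bounds for neural networks via approximate description length. *NeurIPS*, 2019.
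- R. Han, R. Willett and A. Zhang. An optimal statistical and computational framework for generalized tensor estimation. *Ann. Statist.*, 2022.
- M. Hayashi. Optimal sequence of quantum measurements in the sense of Stein's lemma in quantum hypothesis testing. *J. Phys. A*, 2002.
- Y. Jedra, J. Lee, A. Proutière and S.-Y. Yun. Nearly optimal latent state decoding in block MDPs. *AISTATS*, 2023.
- R. Latała. Estimates of moments and tails of Gaussian chaoses. *Ann. Probab.*, 2006.
- D. Levin, Y. Peres and E. Wilmer. *Markov Chains and Mixing Times*. AMS, 2009.
- Z. Li, Y. Nakatsukasa, T. Soma and A. Uschmajew. On orthogonal tensors and best rank-one approximation ratio. *SIAM J. Matrix Anal. Appl.*, 2018.
- Y. Luo and A. Zhang. Low-rank tensor estimation via Riemannian Gauss-Newton: statistical optimality and second-order convergence. *JMLR*, 2023.
- C. Ni, Y. Duan, M. Dahleh, M. Wang and A. Zhang. Learning good state and action representations for Markov decision process via tensor decomposition. *JMLR*, 2023. arXiv:2105.01136.
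- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge, 2014.
- R. Oliveira, Z. Rico and P. Thompson. Robust dimension-free estimation of simple random tensors. arXiv:2609.00675, 2026.
- R. Tang, J. Chhor, O. Klopp, A. Tsybakov and A. Zhang. Optimal estimation of discrete multiview distributions under heteroskedastic multinomial sampling. arXiv:2605.24858, 2026.
- J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.
- A. Zhang and M. Wang. Spectral state compression of Markov processes. *IEEE Trans. Inf. Theory*, 2020.
- A. Zhang and D. Xia. Tensor SVD: statistical and computational limits. *IEEE Trans. Inf. Theory*, 2018.
- N. Zhivotovskiy. Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle. *Electron. J. Probab.*, 2024.

# Appendix

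## A. Technical Lemmas

We use the following published results.

**(T1) Hypercontractivity** (O'Donnell, 2014, Chapter 9). A polynomial $f$ of degree at most two in independent uniform signs satisfies $\|f\|_t\le(t-1)\|f\|_2$ for $t\ge2$.

**(T2) Dudley's inequality** (Vershynin, 2018, Section 8.1). Suppose $N$ satisfies the tail condition of Theorem 2 and $0\in\mathcal T$. Let $\mathcal N(\varepsilon)$ be the covering number of $\mathcal T$ in $\|\cdot\|_\Gamma$. With probability at least $1-\delta$,

$$
\sup_{Q\in\mathcal T}|\langle N,Q\rangle|\le C\int_0^\infty\sqrt{\log\mathcal N(\varepsilon)}\,d\varepsilon+C\operatorname{diam}_\Gamma(\mathcal T)\sqrt{\log(2/\delta)} .
$$

**(T3) Matrix Chernoff** (Tropp, 2012). Let $\bar H$ be the average of $k$ i.i.d. positive semidefinite $D\times D$ matrices of norm at most $M$. If $\mathbb E\bar H=I$, then $\bar H\succeq I/2$ except with probability $De^{-ck/M}$. If $\mathbb E\bar H\preceq2I$, then $\bar H\preceq3I$ except with probability $De^{-ck/M}$.

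**(T4) Self-normalized martingales** (Bercu and Touati, 2008, Theorem 2.1). A square-integrable martingale started at zero, with total and predictable quadratic variations $[M]$ and $\langle M\rangle$, satisfies

$$
\mathbb P\big(|M_n|\ge x,\ [M]_n+\langle M\rangle_n\le y\big)\le2e^{-x^2/(2y)} .
$$

**(T5) Mixing** (Levin et al., 2009, Section 4.5). After $jt_{mix}$ steps from any state, the chain is within total variation $2^{-j}$ of $\xi$.

We also need a form of Assouad's lemma.

**Lemma 8.** *Let $\{p_\tau:\tau\in\{\pm1\}^M\}$ be MDPs satisfying Assumptions 1–2, with common features, common $\xi,\eta,\pi$, and $\Sigma=I$. Suppose $\|P_\tau-P_{\tau'}\|_F^2=\varrho\operatorname{Ham}(\tau,\tau')$, where $\operatorname{Ham}$ is the Hamming distance. Suppose that neighboring $\tau,\tau'$ satisfy*

$$
\mathbb E_{s\sim\xi,\,a\sim\pi}\,\mathrm{KL}\big(p_\tau(\cdot\mid s,a)\,\|\,p_{\tau'}(\cdot\mid s,a)\big)\le\frac1{8n}.
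$$

*Then every estimator has $\mathcal E(\hat P)\ge\varrho M/32$ with probability at least $1/4$ under some $\tau$.*

## B. Proofs

### Proof of Lemma 1

For (a), both $A\Gamma A$ and $A^2$ are separable. Applying the definition of $\mathcal G$ twice,

$$
\operatorname{tr}(\Gamma\cdot A\Gamma A)\le\operatorname{tr}(A\Gamma A)=\operatorname{tr}(\Gamma A^2)\le\operatorname{tr}A^2 .
$$

For (b), let $\Gamma'$ be the partial trace of $\Gamma$ over the first mode, divided by $d_1$. It is separable, and $\operatorname{tr}(\Gamma'S)\le\operatorname{tr}S$ for separable $S$ on the other two modes. With $\Pi=\Pi_2\otimes\Pi_3$, the same computation gives $\|\Pi\Gamma'\Pi\|_F^2\le r_2r_3$. Since $M=\Pi M\Pi$ and $\|M\|_F^2\le r_1$, Cauchy–Schwarz gives $\operatorname{tr}(\Gamma'M)\le\sqrt{r_1r_2r_3}$. ∎

### Proof of Theorem 2

We send a uniformly random element of $\mathcal P$ through a Gaussian channel of small capacity and show that it can be decoded.

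Each $Q\in\mathcal T$ is fixed by a product projection $\Pi$ of rank at most $R$. By Lemma 1(a),

$$
\|Q\|_\Gamma^2\le\|\Pi\Gamma\Pi\|_F\le\sqrt R. \tag{6}
$$

Put $J_0=7+\lceil3\log_2\bar d\rceil$ and $\omega=\varepsilon^2/(10^4J_0)$. If $\omega>\sqrt R$, then $|\mathcal P|\le1$ by (6). Otherwise put

$$
\beta=\omega/\sqrt R\le1,\qquad B=\bar d/\beta\ge R .
$$

**Step 1: The channel.** For each $Q\in\mathcal P$, fix a decomposition $Q=G\times_1U_1\times_2U_2\times_3U_3$, where $U_k\in\mathbb R^{d_k\times r_k}$ is a partial isometry and $\|G\|_F\le1$. Define

$$
\rho_k=\mathcal M_k(G)\mathcal M_k(G)^\top,\qquad D_k=(\rho_k+I/r_k)^{-1/2},\qquad V_k=U_kD_k^{-1},\qquad S_k=V_kV_k^\top,
$$

and $G'=G\times_1D_1\times_2D_2\times_3D_3$. Then $Q=G'\times_1V_1\times_2V_2\times_3V_3$, and

$$
\operatorname{tr}S_k\le2,\qquad D_k^2\preceq r_kI,\qquad D_k\rho_kD_k\preceq I,\qquad\|G'\|_F^2\le R .
$$

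Let $Q$ be uniform on $\mathcal P$. With independent standard Gaussian arrays $Z_0,\dots,Z_3$, set

$$
\tilde G=G'+\sqrt{R/B}\,Z_0,\qquad\tilde V_k=V_k+B^{-1/2}Z_k,\qquad Y=\tilde G\times_1\tilde V_1\times_2\tilde V_2\times_3\tilde V_3 .
$$

Given $Q$, the divergence of $(\tilde G,\tilde V_1,\tilde V_2,\tilde V_3)$ from pure noise is at most $B/2+3B$. Hence the mutual information satisfies $I(Q;Y)\le7B/2$.

**Step 2: The covariance of $Y-Q$.** Expand $Y-Q=\sum_JY_J$ over nonempty $J\subset\{0,1,2,3\}$, where $Y_J$ uses the noise term in the positions belonging to $J$. Given $Q$, these terms are centered and uncorrelated. Let $W_J$ be their conditional covariances.

If $0\in J$, then

$$
W_J=\frac RB\bigotimes_{k=1}^3T_k,\qquad T_k=\begin{cases}r_kI/B,&k\in J,\\ S_k,&k\notin J.\end{cases}
$$

For $J=\{1\}$, let $H=\mathcal M_1(G\times_1D_1\times_2U_2\times_3U_3)$. Then $W_{\{1\}}=B^{-1}I\otimes H^\top H$. Since $HH^\top\preceq D_1\rho_1D_1\preceq I$, the matrix $H^\top H$ satisfies the hypotheses of Lemma 1(b) with $\Pi_k=U_kU_k^\top$.

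Finally, $D_k^2\preceq r_kI$ and $U_3\rho_3U_3^\top\preceq S_3$ give

$$
W_{\{1,2\}}\preceq\frac{r_1r_2}{B^2}\,I\otimes I\otimes S_3,\qquad W_{\{1,2,3\}}\preceq\frac R{B^3}\,I .
$$

The other cases are symmetric.

Write $\mathbb E(Y-Q)(Y-Q)^\top=W'+W''$. Here $W'$ is the sum of $\mathbb EW_J$ over the sets $J$ with at most one element of $\{1,2,3\}$, and $W''$ is the sum over the remaining sets. For every $\Gamma'\in\mathcal G$, the sets $\{k\}$, $\{0\}$ and $\{0,k\}$ contribute, in that order,

$$
\operatorname{tr}(\Gamma'W')\le\sum_k\frac{d_k\sqrt R}{B}+\frac{8R}B+\sum_k\frac{4r_kd_k}B\le13\omega .
$$

We used $R\le B$ and $r_k\le\sqrt R$.

The bound on each term of $W''$ has at most one factor depending on $Q$, so its expectation is still a Kronecker product. Since $R\beta^2=\omega^2$ and $\beta\le1$,

$$
W''\preceq2\omega^2\bigotimes_k\big(I/\bar d+\mathbb ES_k\big).
$$

Round the eigenvalues of $I/\bar d+\mathbb ES_k$ up to integer powers of two, obtaining $\Lambda_k$ with $\operatorname{tr}\Lambda_k\le6$. Then $\Lambda=\bigotimes_k\Lambda_k$ satisfies

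$$
W''\preceq2\omega^2\Lambda,\qquad\operatorname{tr}\Lambda\le216 .
$$

The eigenvalues of $\Lambda$ are powers of two in $[\bar d^{-3},64]$, so at most $J_0$ of them are distinct.

**Step 3: Pinching.** Let $E_j$ be the spectral projections of $\Lambda$, and put $\tilde\Gamma=\sum_jE_j\Gamma E_j$. Cauchy–Schwarz gives $\Gamma\preceq J_0\tilde\Gamma$. Moreover,

$$
\tilde\Gamma=\int_0^1O_\theta\Gamma O_\theta^*\,d\theta,\qquad O_\theta=e^{2\pi\mathrm i\theta\log_2\Lambda}=\bigotimes_ke^{2\pi\mathrm i\theta\log_2\Lambda_k}.
$$

Hence $\tilde\Gamma\in\mathcal G$. Since $\tilde\Gamma$ commutes with $\Lambda$, Lemma 1(a) with $A=\Lambda^{1/2}$ gives $\operatorname{tr}(\tilde\Gamma^2\Lambda)\le216$.

Let $\Gamma_+$ be the part of $\tilde\Gamma$ with eigenvalues above $\omega$. It satisfies $\Gamma_+\preceq\tilde\Gamma$ and $\Gamma_+\preceq\tilde\Gamma^2/\omega$. Therefore

$$
\mathbb E\|Y-Q\|_{\Gamma_+}^2\le\operatorname{tr}(\tilde\Gamma W')+\omega^{-1}\operatorname{tr}(\tilde\Gamma^2W'')\le13\omega+432\omega=445\omega. \tag{7}
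$$

**Step 4: Decoding.** For distinct $Q_1,Q_2\in\mathcal P$, the inequality $\tilde\Gamma\preceq\omega I+\Gamma_+$ gives

$$
10^4\omega\le\|Q_1-Q_2\|_{\tilde\Gamma}^2\le4\omega+\|Q_1-Q_2\|_{\Gamma_+}^2 .
$$

Decode $Y$ to the nearest point of $\mathcal P$ in $\|\cdot\|_{\Gamma_+}$. An error requires $\|Y-Q\|_{\Gamma_+}^2\ge2499\omega$, which has probability below $1/4$ by (7). Fano's inequality gives $\frac34\log|\mathcal P|\le7B/2+\log2$. Thus

$$
\log|\mathcal P|\le6B=6\cdot10^4J_0\sqrt R\,\bar d/\varepsilon^2 .
$$

**Step 5: Chaining.** Apply (T2). By (6), the diameter of $\mathcal T$ is at most $2R^{1/4}$. By Step 4, the range $\varepsilon\ge\bar d^{-2}$ contributes at most $C(\sqrt R\,\bar d\log^3\bar d)^{1/2}$ to the integral. On the range $\varepsilon<\bar d^{-2}$, the volume bound $\log\mathcal N(\varepsilon)\le\bar d^3\log(3R^{1/4}/\varepsilon)$ shows that the contribution is at most $C$. ∎

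### Proof of Lemma 8

By the chain rule, the path laws of neighbors have divergence at most $1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$.

Let $P_{\hat\tau}$ be the member nearest to $\hat P$. The triangle inequality gives $\mathcal E(\hat P)\ge\varrho\operatorname{Ham}(\hat\tau,\tau)/4$. For uniform $\tau$, each coordinate of $\hat\tau$ is wrong with probability at least $3/8$. The Hamming distance thus has mean at least $3M/8$ and is at most $M$, so it is at least $M/8$ with probability at least $1/4$. ∎

### Proof of Theorem 3

Take $\nu=\lambda/5^6$.

**Step 1: Stationarity and mixing.** If $(u,x,y)$ is uniform, then either channel produces a uniform $b$ independent of $x$. Under $\pi$, an action that is not idle is active with probability $1/\nu$. Hence $\xi$ is stationary for every $\Theta$.

The features are orthonormal under $\xi$ and $\eta$, their squared norms are at most $\lambda d$, and $\eta/\pi\le\kappa$. Since $p(\cdot\mid s,a)\ge\xi/2$, each step under any policy contracts total variation by $1/2$. The mixing time is therefore at most $2$.

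**Step 2: The transition tensor.** Let $\Xi=\sum_{k\le\min\{q_2,q_3\}}e_1\otimes e_k\otimes e_k$, so that $\mathbb E[b\mid u,y]=\frac12(\Xi+\Theta)(u,y)$. For an active action,

$$
\mathbb E[\chi(o')\mid s,a]=\tfrac14\sqrt\nu\;x\otimes(\Xi+\Theta)(u,y).
$$

All other conditional means of the features vanish. By (3), up to padding with zeros,

$$
P=32^{-1/2}(\Xi+\Theta)^{[q_0]}. \tag{8}
$$

In the action version, the first two modes are exchanged.

**Step 3: The moment bound.** Only active actions contribute to (2), and their probability $1/(2\nu)$ cancels the scaling of $\psi$. Split $v_1=(v_1',v_1'')$ and $v_3=(v_3',v_3'')$ into input and output parts.

The current output and the next input are independent of each other and of $(s_{in},a,o')$, and their features are centered and orthonormal. Averaging over them turns the left side of (2) into

$$
\mathbb E\Big[\big(\langle v_1',F(s_{in})\rangle^2+\|v_1''\|^2\big)\,\langle v_2,F(a)\rangle^2\,\big(\|v_3'\|^2+\langle v_3'',\chi(o')\rangle^2\big)\ \Big|\ a\text{ active}\Big].
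$$

Given a reset, this equals $1$. Given no reset, each of $s_{in},a,o'$ is uniform on a cube. By (T1), the three factors have $L^3$ norms at most $25$, $25$ and $25\nu$. Hölder's inequality bounds the expectation by $5^6\nu=\lambda$.

**Step 4: Choice of dimensions.** Consider the following three choices.

| Version | $q_0$ | $q_1$ | $q_2$ | $q_3$ | $q_0q_1q_2q_3$ is at least |
|---|---|---|---|---|---|
| state | $\lfloor\sqrt R/r\rfloor$ | $\lceil d_S/2\rceil$ | $\lfloor\sqrt R/m\rfloor$ | $\lfloor\sqrt R/l\rfloor$ | $\sqrt R\,d_S/16$ |
| action | $\lfloor\sqrt R/l\rfloor$ | $d_A$ | $\lfloor\sqrt R/m\rfloor$ | $\lfloor\sqrt R/r\rfloor$ | $\sqrt R\,d_A/8$ |
| state | $1$ | $r$ | $l$ | $m$ | $R$ |

All entries are positive because $\max\{r,l,m\}\le\sqrt R$. In each row, the feature dimensions are at most $d_S,d_A$, and Example 1 shows that (8) has Tucker rank at most $(r,l,m)$. Choose the row with the largest product. It satisfies

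$$
(\sqrt R\,d+R)/25\le q_0q_1q_2q_3\le\sqrt R\,d+R .
$$

**Step 5: The hypercube.** Put $M=q_1q_2q_3$ and $\epsilon^2=\kappa\nu/(8n)$. The condition on $n$ gives $\epsilon M\le1/4$. Fix $\Theta_0$ with $\sum|(\Theta_0)_{ijk}|\le1/4$ such that every unfolding of $\Xi+\Theta_0$ has full rank. A generic small tensor has this property. The family consists of the relay MDPs with $\Theta=\Theta_0+\epsilon\tau$, where $\tau\in\{\pm1\}^{q_1\times q_2\times q_3}$.

For neighboring $\tau,\tau'$, the densities of the unknown channel with respect to the uniform law are at least $1/2$ and differ by $2\epsilon$ in absolute value. Their KL divergence is at most their $\chi^2$ divergence, which is at most $8\epsilon^2$. This channel is used with probability $1/(8\kappa\nu)$. By joint convexity, the expected divergence of a transition is at most $\epsilon^2/(\kappa\nu)=1/(8n)$.

By (3) and (8), Lemma 8 applies with $\varrho=q_0\epsilon^2/8$. It gives

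$$
\mathcal E(\hat P)\ge\frac{\kappa\nu\,q_0q_1q_2q_3}{2048\,n}
$$

with probability at least $1/4$ on some member. Step 4 turns this into the stated bound.

Finally, $\epsilon\to0$ as $n\to\infty$, so the singular values of the unfoldings of $\Xi+\Theta$ are bounded away from zero for large $n$. Passing to $(\Xi+\Theta)^{[q_0]}$ only repeats the nonzero singular values or multiplies them by $\sqrt{q_0}$. This gives $\gamma$. ∎

### Proof of Theorem 4

We replace the exact relay of $x$ by a channel of low rank.

**Step 1: A low-rank channel.** On $\{\pm1\}^{640}$ with the uniform measure, let

$$
G_1(x,z)=\frac{\langle x,z\rangle^2}{640}=1+\frac1{320}\sum_{i<i'}x_ix_{i'}z_iz_{i'} .
$$

This is a symmetric Markov density with $\|G_1\|_2^2=3-1/320$. It is bilinear in the orthonormal features $h_1(x)=(1,(x_ix_{i'})_{i<i'})$, whose dimension is $N_0=204481$.

Let $f,g$ be functions of unit $L^2$ norm in the span of $h_1$. By (T1), $f^2$ and $g^2$ have variance at most $80$. Expanding $G_1$ and using Cauchy–Schwarz, for independent uniform $x,z$,

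$$
\mathbb E\big[G_1(x,z)f(x)^2g(z)^2\big]\le1+80/320=5/4 .
$$

Let $G=G_1^{\otimes j}$ and $h=h_1^{\otimes j}$. For $f,g$ in the span of $h$, we claim that

$$
\mathbb E\big[G(x,z)f(x)^2g(z)^2\big]\le(5/4)^j\|f\|_2^2\|g\|_2^2. \tag{9}
$$

To see this, expand $f$ and $g$ in the features of the last block, with coefficients $f_\alpha$ and $g_{\alpha'}$ depending on the first $j-1$ blocks. Integrating the last block against its factor $G_1$ gives at most $\frac54\sum_\alpha f_\alpha^2\sum_{\alpha'}g_{\alpha'}^2$. Induction, applied to each pair $(\alpha,\alpha')$, proves (9).

**Step 2: The MDP.** Put $r=N_0^{2j}$, $q=\sqrt r-1$ and $\theta=\frac12(4/5)^j$. A state is $(u,z,b)$ and an action is $(x,y)$. These are sign vectors: $u$ has length $d_S-r$, the vectors $x,z$ have length $640j$, and $y,b$ have length $q$. Let $\xi$ and $\pi=\eta$ be uniform. The features

$$
\phi(s)=\big(u,\ h(z)\otimes(1,b)\big),\qquad\psi(a)=h(x)\otimes(1,y)
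$$

are orthonormal and have dimensions $d_S$ and $r$. For $\sum|\Theta_{ii'k}|\le1/2$, define

$$
p(s'\mid s,a)/\xi(s')=1-\theta+\theta\,G(x,z')\big(1+\Theta(u,y,b')\big).
$$

This is a Markov density, it is at least $1/2$, and $\xi$ is stationary. It is trilinear in the features, so by orthonormality its coefficient tensor is $P$. The Tucker rank of $P$ is at most $(q^2+1,r,r)$, and $q^2+1\le r$.

The density is at most $1+\frac32\theta G(x,z')$. After averaging over $y,u',b'$, the squares $\langle v_2,\psi(a)\rangle^2$ and $\langle v_3,\phi(s')\rangle^2$ become sums of squares of functions in the span of $h$, each sum having mean one. By (9), the left side of (2) is at most $1+\frac32\theta(5/4)^j<2$.

**Step 3: The hypercube.** Take $\Theta=\epsilon\tau$ with $\epsilon^2=1/(64\theta n)$. The number of entries is $M=(d_S-r)q^2\ge rd_S/8$, and $\epsilon M\le1/2$ for large $n$. As in the previous proof, neighboring transitions have divergence at most $8\theta\epsilon^2=1/(8n)$.

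Lemma 8 with $\varrho=4\theta^2\epsilon^2\|G\|_2^2$ gives an error of at least $\theta\|G\|_2^2M/(512n)$. Since $\frac45(3-\frac1{320})>2.39$ and $2.39^{15}>N_0$,

$$
\theta\|G\|_2^2\ge\tfrac12N_0^{j/15}=\tfrac12r^{1/30}. \qquad ∎
$$

### Proof of Theorem 5

**Step 1: The noise tensor.** Put $x_i=\Sigma^{-1/2}\phi(s_i)$, $y_i=\psi(a_i)$ and $\zeta_i=\phi(s_{i+1})-P(\phi(s_i),\psi(a_i))$. Define

$$
X_i=w_i\,x_i\otimes y_i\otimes\zeta_i,\qquad N=\frac1n\sum_iX_i,\qquad\Gamma_0=\mathbb EX_1X_1^\top .
$$

The $X_i$ are martingale differences. We have $w_i^2\le\kappa w_i$, and a conditional variance is at most the conditional second moment. Hence (2) gives $\Gamma_0/(\kappa\lambda)\in\mathcal G$. It follows that $\Gamma=(\Gamma_0+\kappa\lambda I)/(2\kappa\lambda)$ lies in $\mathcal G$.

**Step 2: A good event.** Let $\Omega$ be the event that

$$
\frac1n\sum_iw_i(x_i\otimes y_i)(x_i\otimes y_i)^\top\succeq\frac I2,\qquad\frac1n\sum_i\big(X_iX_i^\top+\mathbb E[X_iX_i^\top\mid s_i]\big)\preceq6\kappa\lambda\Gamma .
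$$

The summands in the first average have mean $I$ and norm at most $\kappa K^2\|\Sigma^{-1}\|$. After conjugation by $(2\kappa\lambda\Gamma)^{-1/2}$, those in the second have mean at most $2I$ and norm at most $8\kappa K^3/\bar\lambda$. All are functions of $(s_i,a_i,s_{i+1})$.

Split the indices into residue classes modulo $\alpha=1+t_{mix}\lceil\log_2(4n/\delta)\rceil$. By (T5), the $k$ transitions in a class are within total variation $k\delta/(4n)$ of an i.i.d. sample. Apply (T3) to each class and take a union bound. Under (5), this gives $\mathbb P(\Omega)\ge1-\delta/2$.

**Step 3: The basic inequality.** On $\Omega$ the objective (4) is coercive, so it has a minimizer on any nonempty closed set. Put $\Delta=(\hat P-P)\times_1\Sigma^{1/2}$. Comparing the objective at $\hat P$ and at $P$ gives

$$
\tfrac12\|\Delta\|_F^2\le\frac1n\sum_iw_i\|\Delta(x_i,y_i)\|^2\le2\langle N,\Delta\rangle. \tag{10}
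$$

Thus $\mathcal E(\hat P)\le16\sup_{Q\in\mathcal T}\langle N,Q\rangle^2$, where $\mathcal T$ is taken with ranks $(2r,2l,2m)$.

**Step 4: Concentration.** Fix a tensor $Q$. On $\Omega$, the two quadratic variations of $\sum_i\langle X_i,Q\rangle$ sum to at most $6\kappa\lambda n\|Q\|_\Gamma^2$. By (T4), the tensor $\sqrt{n/(6\kappa\lambda)}\,N\mathbf 1_\Omega$ satisfies the tail condition of Theorem 2. Applying that theorem with failure probability $\delta/2$ completes the proof. ∎

### Proof of Theorem 6

Keep the notation of the previous proof. The set $\mathcal Q_\gamma$ is closed and contains $P$, so (10) holds on $\Omega$.

**Step 1: Linearization.** Let $A_k$ and $\hat A_k$ be the mode-$k$ unfoldings of $P\times_1\Sigma^{1/2}$ and $\hat P\times_1\Sigma^{1/2}$, and put $\Delta_k=\hat A_k-A_k$. The nonzero singular values of $\hat A_k$ are at least $\gamma'=\gamma\|\Sigma^{-1}\|^{-1/2}$. Let $\Pi_k$ and $\Pi_k'$ project onto the column and row spaces of $A_k$. The pseudoinverse identity $\hat A_k=\hat A_k\hat A_k^+\hat A_k$ gives

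$$
(I-\Pi_k)\Delta_k(I-\Pi_k')=(I-\Pi_k)\Delta_k\hat A_k^+\Delta_k(I-\Pi_k').
$$

The right side has Frobenius norm at most $\|\Delta\|_F^2/\gamma'$.

Let $\mathcal V_0$ be the range of $\Pi_1\otimes\Pi_2\otimes\Pi_3$. For $k\ge1$, let $\mathcal V_k$ be the space of tensors $Q$ with $\mathcal M_k(Q)=\mathcal M_k(Q)\Pi_k'$. By the last display, $\Delta\times_k(I-\Pi_k)$ is within $\|\Delta\|_F^2/\gamma'$ of an element of $\mathcal V_k$ whose norm is at most $\|\Delta\|_F$. Since $\Pi_k'\preceq\bigotimes_{j\ne k}\Pi_j$, the elements of $\mathcal V_k$ are fixed by $\times_j\Pi_j$ for $j\ne k$.

Now decompose

$$
\Delta=\Delta\times_1\Pi_1\times_2\Pi_2\times_3\Pi_3+\sum_{k=1}^3\Delta\times_k(I-\Pi_k)\times_{j<k}\Pi_j .
$$

Writing $N_k$ for the orthogonal projection of $N$ onto $\mathcal V_k$, we obtain

$$
\langle N,\Delta\rangle\le\|\Delta\|_F\sum_{k=0}^3\|N_k\|_F+\frac{3\|N\|_F\|\Delta\|_F^2}{\gamma'} .
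$$

If $\|N\|_F\le\gamma'/24$, then (10) yields $\|\Delta\|_F\le8\sum_k\|N_k\|_F$.

**Step 2: Second moments.** Martingale differences are uncorrelated, so $\mathbb ENN^\top=\Gamma_0/n$. The definition of $\mathcal G$ and Lemma 1(b) give

$$
\mathbb E\|N\|_F^2\le\frac{\kappa\lambda d^3}n,\qquad\mathbb E\|N_0\|_F^2\le\frac{\kappa\lambda R}n,\qquad\sum_{k=1}^3\mathbb E\|N_k\|_F^2\le\frac{2\kappa\lambda\sqrt R\,d}n .
$$

By Markov's inequality, with probability at least $0.97$ none of the three quantities exceeds $100$ times its bound. The condition on $n$ then ensures $\|N\|_F\le\gamma'/24$. Intersecting with $\Omega$ proves the theorem. ∎

### Proof of Corollary 7

Let $\hat L$ be the objective with $\hat P$ in place of $P$. The triangle inequality in $L^2(\xi\times\eta)$ gives $|\hat L(z)^{1/2}-L(z)^{1/2}|\le\mathcal E(\hat P)^{1/2}$ for every $z$. Hence $L(\hat z)^{1/2}\le(L^*)^{1/2}+2\mathcal E(\hat P)^{1/2}$, and squaring proves the first claim.

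With singleton blocks, $L^*=0$. Project any output $\hat z$ orthogonally in $L^2(\xi\times\eta)$ onto the functions of the form $Q(\phi(s),\psi(a))$. This projection is the same for every member of the family, so it defines an estimator $\hat P$ with $\mathcal E(\hat P)\le L(\hat z)$. Theorem 3 gives the second claim. ∎
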